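# Slowest Learning Curves of Machines of Finite VC Dimension under the Error Rate Criterion

Claude

*Autonomous unpublished manuscript*

This paper asks how slow a learning curve can remain when the examples come from one fixed stochastic teacher. The model is assumed only to have finite VC dimension $d$. Performance is measured by the error rate in excess of the best in the model, averaged over the first $t$ steps. Three laws are proved. For minimization of the training error, the slowest curve is $t^{-1/2}(\log t)^{-1}$. For the best algorithm that outputs a possibly random member of the model, it is $t^{-1/2}(\log t)^{-1-1/(2d)}$. Both are exact up to arbitrarily small powers of $\log t$. For the best unrestricted algorithm, it is $t^{-1/2}\exp\{-\Theta(\sqrt{\log t/d})\}$. The upper bounds hold for every such model and every teacher, outside a set of sample sizes whose logarithmic density is zero, or arbitrarily small in the third case. The lower bounds hold for the simple perceptron with a suitable teacher, at all large sample sizes.

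## 1 Introduction

A central aim of the theory of learning curves is to find laws that do not depend on the architecture of the machine. Amari and Murata (1993) found one for regular stochastic machines with $m$ parameters. When the model contains the teacher, the excess entropic loss is asymptotically $m/(2t)$ for the maximum likelihood and Bayes algorithms, and $m/t$ for the Gibbs algorithm. They remarked that the VC dimension appears to play no role for stochastic machines. They also defined the learning curve for the error rate, but gave no law for it. We ask what universal law governs the error rate when no regularity is assumed, and whether the VC dimension enters it.

There are three established approaches to this question. The first imposes conditions on the teacher. It includes the statistical-mechanical theory (Seung *et al.* 1992) and the theory of margin conditions, which produces all rates between $t^{-1}$ and $t^{-1/2}$ (Tsybakov 2004).

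The second takes the worst teacher separately for each $t$, and gives the order $\sqrt{d/t}$ (Vapnik and Chervonenkis 1971; Talagrand 1994; Devroye *et al.* 1996). The result is an envelope of many learning curves, and need not resemble any one of them.

The third fixes an arbitrary teacher and lets $t$ grow (Antos and Lugosi 1998; Bousquet *et al.* 2021). For stochastic teachers and models such as the perceptron, the optimal rate in this sense is $o(t^{-1/2})$. This holds for minimization of the training error (Hanneke and Xu 2025) and for the best of all algorithms (Hanneke and Moran 2026). The lower bounds, however, are asserted only for infinitely many $t$, which may be extremely sparse. They leave open how slow a curve can be at a typical sample size.

We answer this last question. Let $R(t)$ be the expected excess error rate after $t$ examples, and let $R_{\rm cum}(t)$ be the average of $R(1),\dots,R(t)$. In the following statements the model has finite VC dimension $d$, and proportions of sample sizes are measured on the $\log t$ axis.

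**Theorem.** *Law for Minimum Training Error.* For every teacher, $\sum_t R(t)/\sqrt t<\infty$. Hence, for almost all $t$,

$$R_{\rm cum}(t)\le \frac{1}{\sqrt t\,\log t}$$

**Theorem.** *Law for Learning within the Model.* There is a randomized algorithm that outputs a member of the model and satisfies, for every teacher and almost all $t$,

$$R_{\rm cum}(t)\le \frac{1}{\sqrt t\,(\log t)^{1+1/(2d)-o(1)}}$$

**Theorem.** *Law for Unrestricted Learning.* For every $c>0$ there is an algorithm that satisfies, for every teacher and all but a proportion $800c^2$ of the sample sizes,

$$R_{\rm cum}(t)\le \frac1{\sqrt t}\exp\left(-c\sqrt{\frac{\log t}{d}}\right)$$

Each law has a converse for the simple perceptron with $d$ weights. Increase the power of $\log t$ by any $\varepsilon>0$ in the first two laws, or put $c=3/2$ in the third. Then, for every algorithm of the corresponding kind, some fixed teacher reverses the inequality at *all* large $t$.

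Thus the known rate $o(t^{-1/2})$ covers three different laws. Minimizing the training error is optimal in the second and third approaches, but is not optimal here, even among algorithms that stay within the model. The VC dimension only multiplies the worst-case bound by a constant, but here it enters the exponents.

Several ingredients of the proofs come from earlier work. Minimizing the training error in each cell of a partition and then combining the minimizers is the aggregation of leaders of Rakhlin *et al.* (2017). Comparisons with distance-dependent thresholds, and distances between sets of nearly optimal machines, appear in Tsybakov (2004) and Koltchinskii (2006). Our vote is a relative of the halving algorithm (Littlestone 1988). The new step is to treat the entropy and the packing numbers of the model as budgets that one teacher has to share among all sample sizes.

## 2 Dichotomy Machines and Stochastic Teachers

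A model is a family of machines $h_{\mathbf w}$, each of which maps an input $\mathbf x$ in a Euclidean space to an output $\pm1$. Its VC dimension is $d$, with $1\le d<\infty$. The usual measurability conditions are assumed. Our main example is the simple perceptron with $d$ weights,

$$h_{\mathbf w}(\mathbf x)=\operatorname{sgn}(x_0+\mathbf w\cdot\mathbf x'),\qquad \mathbf x=(x_0,\mathbf x')\in\mathbf R^{1+d},\quad \mathbf w\in\mathbf R^d \tag{2.1}$$

where $\operatorname{sgn}0=1$. It has VC dimension $d$.

A teacher is any distribution $P$ of pairs $(\mathbf x,y)$ with $y=\pm1$. Put $\eta(\mathbf x)=E[y\mid\mathbf x]$. The error rate of a dichotomy $h$ is

$$u(h)=P\{h(\mathbf x)\ne y\}=\tfrac12\{1-E[\eta(\mathbf x)h(\mathbf x)]\} \tag{2.2}$$

Let $u_0=\inf_{\mathbf w}u(h_{\mathbf w})$ and $\Delta(h)=u(h)-u_0$. We write $u(\mathbf w)$ and $\Delta(\mathbf w)$ when $h=h_{\mathbf w}$.

We call the model *faithful* to the teacher if $u_0=u(\operatorname{sgn}\eta)$, which is the least error rate of any dichotomy. In that case every $h$, inside the model or not, satisfies

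$$\Delta(h)=E\big[\,|\eta(\mathbf x)|\,1\{h(\mathbf x)\ne\operatorname{sgn}\eta(\mathbf x)\}\big]\ge0 \tag{2.3}$$

An algorithm produces a dichotomy $\hat h_t$ from $t$ independent examples, possibly with additional randomness. It is *proper* if $\hat h_t$ always belongs to the model. Its learning curve and its cumulative learning curve are

$$R(t)=E[\Delta(\hat h_t)],\qquad R_{\rm cum}(t)=\frac1t\sum_{i=1}^tR(i) \tag{2.4}$$

Thus $tR_{\rm cum}(t)$ is the expected excess number of mistakes in $t$ successive predictions. The averaging prevents an algorithm from taking credit for lucky guesses at particular sample sizes. Our upper bounds hold for both curves.

The *density* of a set $A$ of sample sizes will always mean its upper logarithmic density,

$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t\in A,\ t\le T}\frac1t \tag{2.5}$$

Exceptional sets may depend on the teacher. The letter $C$ denotes constants that depend only on $d$.

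## 3 Learning Curves for Minimum Training Error

For the error rate, the counterpart of maximum likelihood is to choose a machine with the fewest training errors. Ties may be broken in any way.

**Theorem 1.** *Law for Minimum Training Error.*

*(a) For every model of VC dimension $d$ and every teacher, every algorithm that minimizes the training error satisfies*

$$\sum_{t=1}^\infty\frac{R(t)}{\sqrt t}\le C \tag{3.1}$$

*Outside a set of density zero, both $R(t)$ and $R_{\rm cum}(t)$ are at most $t^{-1/2}(\log t)^{-1}$.*

*(b) For the perceptron (2.1) and every $\varepsilon>0$, there is a teacher, to which the model is faithful, such that every such algorithm satisfies*

$$R(t),\ R_{\rm cum}(t)\ \ge\ t^{-1/2}(\log t)^{-1-\varepsilon}\qquad\text{for all large }t \tag{3.2}$$

The exponent here does not depend on $d$. The minimizer is often a machine at the edge of the currently plausible region, and such machines are the first to be refuted by further examples. The next algorithm avoids this by spreading its choice over the whole region. All proofs are given in the Appendix.

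## 4 Learning Curves for Proper Algorithms

We call the range $4^k\le t<4^{k+1}$ *scale* $k$. Throughout scale $k$, the following construction uses only the first $t_k=4^k/2$ examples. Let $\hat u$ be the error rate on these examples. Let

$$\rho(\mathbf w,\mathbf w')=P\{h_{\mathbf w}(\mathbf x)\ne h_{\mathbf w'}(\mathbf x)\}$$

and let $\hat\rho$ be its empirical version. For a small resolution $r$ with $2^k\ge r^{-3}$, put

$$\lambda=\log(1/r),\qquad n=\lceil r^{-2}\rceil,\qquad b_k=\lambda2^{-k} \tag{4.1}$$

1. Cut the first $n^2$ inputs into $n$ blocks of length $n$. Each block partitions the model into *cells*, two machines sharing a cell when they agree on all inputs of the block.
2. In each cell choose a machine $\hat{\mathbf w}$ that minimizes $\hat u$, and call it the *leader* of the cell.
3. Keep the cell if its leader satisfies

$$\hat u(\hat{\mathbf w})\le\hat u(\mathbf w)+8b_k\sqrt{\hat\rho(\hat{\mathbf w},\mathbf w)+r}\qquad\text{for all }\mathbf w \tag{4.2}$$

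Every block has a kept cell, namely one that contains a global minimizer of $\hat u$. Choose a block uniformly, choose one of its kept cells uniformly, and take the leader. Let $Q_k$ be the distribution of the result.

Although $Q_k$ is not a posterior distribution, it can be used in the same two ways. The *Gibbs rule* outputs one machine drawn from $Q_k$. The *voting rule* outputs the majority vote under $Q_k$.

**Theorem 2.** *Law for Learning within the Model.*

*(a) For every model of VC dimension $d$, the Gibbs rule with $r$ of order $(\log t)^{-4}$, as specified in the Appendix, satisfies for every teacher*

$$R(t),\ R_{\rm cum}(t)\ \le\ \frac{C(\log\log t)^5}{\sqrt t\,(\log t)^{1+1/(2d)}} \tag{4.3}$$

*outside a set of density zero.*

*(b) For the perceptron (2.1), every proper algorithm and every $\varepsilon>0$, there is a teacher such that*

$$R_{\rm cum}(t)\ge t^{-1/2}(\log t)^{-1-1/(2d)-\varepsilon}\qquad\text{for all large }t \tag{4.4}$$

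The exponent has a simple origin. Consider $K\approx\log t$ consecutive scales. The logarithm of the number of kept cells can fall by only about $d\log K$ in total. At a typical scale, therefore, roughly a fraction $1/K$ of the cells is about to be refuted. A packing argument shows that these cells typically lie within distance $K^{-1/d}$ of much better machines. At that distance, test (4.2) can overlook an excess error of only about $(K^{-1/d}/t)^{1/2}$. The product of the two factors is $t^{-1/2}K^{-1-1/(2d)}$.

The model is not required to be faithful to the teacher in (b).

## 5 Voting Approach

When the model is faithful, a minority of poor machines does no harm to a vote. The teacher can then cause a loss only by refuting a constant fraction of the kept cells, and it cannot do this often. In fact, for each sufficiently small $\varepsilon$, Lemmas 1 and 2 below give a fixed resolution at which the voting rule has $R(t)\le\varepsilon/\sqrt t$ on all but $O(d\log^2(1/\varepsilon))$ scales. This count is uniform over all teachers to which the model is faithful.

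When the model is unfaithful, a universally consistent rule eventually does better than every machine in it. Combining the two rules covers all teachers.

For the converse we need one definition. An *infinite Littlestone tree* is a complete infinite binary tree with an input at each node and the outputs $\pm1$ on its two outgoing edges, such that every finite path from the root agrees with some machine of the model.

**Theorem 3.** *Law for Unrestricted Learning.*

*(a) For every model of VC dimension $d$ and every $c>0$, there is an algorithm that satisfies for every teacher*

$$R(t),\ R_{\rm cum}(t)\ \le\ t^{-1/2}\exp\big(-c\sqrt{\log t/d}\,\big) \tag{5.1}$$

*outside a set of density at most $800c^2$.*

*(b) For the perceptron (2.1) and every algorithm, there is a teacher, to which the model is faithful, such that*

$$R_{\rm cum}(t)\ge t^{-1/2}\exp\big(-\tfrac32\sqrt{\log t/d}\,\big)\qquad\text{for all large }t \tag{5.2}$$

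*(c) Statement (b), with $d$ replaced by 1 in (5.2), holds for every model that has an infinite Littlestone tree.*

Models without an infinite Littlestone tree can be learned at nearly exponential rates (Hanneke and Moran 2026). Parts (a) and (c) therefore give the form $t^{-1/2}\exp\{-\Theta(\sqrt{\log t})\}$ of the slowest curve for every remaining model of finite VC dimension.

## Conclusions

For a model of finite VC dimension, no fixed teacher can hold any of the three algorithms studied here at the worst-case order $t^{-1/2}$. How close it can hold them depends on whether the learner minimizes, samples or votes. In the last two cases it also depends on the VC dimension. This complements the regular entropic theory, in which the corresponding algorithms differ by at most a factor of two.

Some questions remain open. We have found the order of the exponent in the third law, but not its exact coefficient. We have not determined the slowest curve of proper algorithms when only faithful cases are considered. Computational cost has been ignored.

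## Appendix: Mathematical Proofs

We use four standard facts. Here $\hat u$ and $\hat\rho$ are computed from $m$ examples, and $\nu_m(\mathbf w)=u(\mathbf w)-\hat u(\mathbf w)$.

**(F1)** The model has at most $(m+1)^d$ patterns of outputs on $m$ inputs (see Devroye *et al.* 1996).

**(F2)** For $0<D\le1$, a set of machines with pairwise distances $\rho>D$ has at most $CD^{-d}$ members (Haussler 1995).

**(F3)** The probability that $\sup|\hat\rho-\rho|>r$ is at most $8(m+1)^{2d}e^{-mr^2/32}$ (Vapnik and Chervonenkis 1971; see Devroye *et al.* 1996). If $mr\ge8$, the probability that some pair has $\hat\rho=0$ and $\rho>r$ is at most $2(2m+1)^{2d}2^{-mr/2}$ (Blumer *et al.* 1989).

**(F4)** Let $0<\sigma\le1$, $z\ge1$ and $L=z+\log(e/\sigma)$. With probability at least $1-e^{-z}$,

$$\sup_{\rho(\mathbf w,\mathbf w')\le\sigma}|\nu_m(\mathbf w)-\nu_m(\mathbf w')|\le C\left(\sqrt{\sigma L/m}+L/m\right)$$

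This is the local expectation bound for VC classes (Giné and Koltchinskii 2006) combined with the concentration inequality of Talagrand (1996).

We prove the upper bounds first.

**Proof of Theorem 1(a).** We read off the excess error from a perturbed expected maximum, as Pimentel (2014) does for Brownian motion, and compare two sample sizes by the Lindeberg method (Chatterjee 2005). Put

$$A(m)=E\sup_{\mathbf w}\sqrt m\,[\nu_m(\mathbf w)-\Delta(\mathbf w)]=\sqrt m\,(u_0-E\min\hat u)\ge0$$

For $t\ge2$ let $s=\lfloor t/2\rfloor$, and for $m\in\{s,t\}$ put

$$F_m=E\sup_{\mathbf w}\big[\sqrt m\,\nu_m(\mathbf w)-\sqrt s\,\Delta(\mathbf w)\big]$$

Then $F_s=A(s)$. Substituting the output of the algorithm in $F_t$ gives $F_t\ge A(t)+(\sqrt t-\sqrt s)R(t)$. Hence

$$\tfrac14\sqrt t\,R(t)\le A(s)-A(t)+|F_t-F_s| \tag{A1}$$

By (F2), the model has a $t^{-1/2}$-net of $N\le Ct^{d/2}$ machines. By (F4), replacing $\nu_m(\mathbf w)$ by its value at a nearest net point changes $F_m$ by at most $Ct^{-1/4}\log t$. The resulting quantity has the form

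$$E\max_{i\le N}\Big(m^{-1/2}\sum_{l=1}^mX_{l,i}-c_i\Big)$$

The vectors $X_l$ are independent, identically distributed and centered, with entries in $[-1,1]$. Neither their law nor the numbers $c_i$ depend on $m$.

Replace $\max_i v_i$ by $\beta^{-1}\log\sum_i e^{\beta v_i}$, at a cost of at most $\beta^{-1}\log N$. The third derivative of this function in a direction $X$ is $\beta^2$ times a third central moment of the entries of $X$, so it is bounded by $8\beta^2\|X\|_\infty^3$. Now replace the $X_l$ one at a time by centered Gaussian vectors with the same covariance. These satisfy $E\|X\|_\infty^3\le C(\log 2N)^{3/2}$. By Taylor's formula, the total change is at most $C\beta^2m^{-1/2}(\log2N)^{3/2}$.

The normalized Gaussian sum has the same law for $m=s$ and $m=t$. Taking $\beta=t^{1/6}$, we obtain $|F_t-F_s|\le Ct^{-1/7}$.

Divide (A1) by $t$ and sum. Since $1/(2m)+1/(2m+1)\le1/m$ and $A\ge0$,

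$$\sum_{t=2}^T\frac{A(\lfloor t/2\rfloor)-A(t)}t\le A(1)\le1$$

This proves (3.1). The series also converges for $R_{\rm cum}$, because $\sum_{t\ge i}t^{-3/2}\le3i^{-1/2}$. Thus $\sum1/(t\log t)$ converges over the set where either curve exceeds $t^{-1/2}/\log t$. By Kronecker's lemma, that set has density zero. ∎

To analyze $Q_k$, fix the teacher and the resolution $r$. Define, for all integers $k$,

$$q=\lceil\log_2(25/\sqrt r)\rceil,\qquad S_k=\{\mathbf w:\Delta(\mathbf w)\le25b_k\}$$

The sets $S_k$ are nonempty and decrease with $k$. Let $N_k$ be the number of cells that meet $S_k$, for one random block of $n$ inputs. Put

$$V_k=E\log N_{k-q}-E\log N_{k+q},\qquad D_k=\sup_{\mathbf w\in S_{k-q}}\ \inf_{\mathbf w'\in S_{k+q}}\rho(\mathbf w,\mathbf w') \tag{A2}$$

Neither $V_k$ nor $D_k$ is random.

**Lemma 1.** There is $r_d>0$, depending only on $d$, with the following property. Let $r\le r_d$, $2^j\ge r^{-3}$ and $k-q\le j\le k$. For $t$ in scale $j$:

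(i) The Gibbs rule has $R(t)\le13b_j$, and also $R(t)\le b_j(31\sqrt r+17V_k\sqrt{D_k})$.

(ii) If the model is faithful, the voting rule has $R(t)\le26b_j$. If moreover $V_k\le1/8$, it has $R(t)\le38b_j\sqrt r$.

**Proof.** Write $b=b_j$ and $\nu=\nu_{t_j}$, and let $Z=\sup|\nu(\mathbf w)-\nu(\mathbf w')|$ over all pairs. By (F4), $EZ^2\le C/t_j\le b^2$ for small $r$. By (4.2), every kept leader satisfies

$$\Delta(\hat{\mathbf w})\le12b+Z,\qquad\text{where }\{E(12b+Z)^2\}^{1/2}\le13b \tag{A3}$$

Wherever the vote differs from $\operatorname{sgn}\eta$, so do machines of total weight at least $1/2$. In the faithful case, (2.3) then bounds the excess error of the vote by $2(12b+Z)$. This proves the first bounds in (i) and (ii).

Let $G$ be the event that the following three statements hold.

- Every cell of every block has $\rho$-diameter at most $r$.
- All pairs satisfy $|\hat\rho-\rho|\le r$.
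- All pairs satisfy $|\nu(\mathbf w)-\nu(\mathbf w')|\le b\sqrt{\rho(\mathbf w,\mathbf w')+r}$.

Since $nr\ge1/r$ and $t_j\ge r^{-6}/2$, (F3) shows that the first two fail with probability $o(r)$, uniformly in $j$ and the teacher.

For the third, apply (F4) with $z=2\lambda$ to the $O(\lambda)$ radii $\sigma=\min(1,2^ir)$, $i\ge0$. The total failure probability is $O(\lambda r^2)$. Each pair has such a radius with $\rho\le\sigma\le2(\rho+r)$. As $\lambda/t_j\le r$, its deviation is at most $C\sqrt\lambda\,2^{-j}\sqrt{\rho+r}$, which is less than $b\sqrt{\rho+r}$ for small $r$. Thus $P(G^c)\le r/2$.

Suppose that $G$ holds. Then $\sqrt{\rho+r}$ and $\sqrt{\hat\rho+r}$ are within a factor 2 of each other. Call a cell *good* if it meets $S_{k+q}$. Machines in $S_{k+q}$ have $\Delta\le25b_{k+q}\le b\sqrt r$, so the leader of a good cell satisfies

$$\Delta(\hat{\mathbf w})\le b\sqrt r+b\sqrt{2r}\le3b\sqrt r \tag{A4}$$

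For every $\mathbf w$ it follows that

$$\hat u(\hat{\mathbf w})-\hat u(\mathbf w)\le4b\sqrt{\rho(\hat{\mathbf w},\mathbf w)+r}\le8b\sqrt{\hat\rho(\hat{\mathbf w},\mathbf w)+r}$$

Hence all good cells are kept.

Conversely, every kept leader satisfies

$$\Delta(\hat{\mathbf w})\le\Delta(\mathbf w)+17b\sqrt{\rho(\hat{\mathbf w},\mathbf w)+r}\qquad\text{for all }\mathbf w$$

Since $\inf\Delta=0$ and $17\sqrt2<25$, it belongs to $S_j\subset S_{k-q}$. Taking the infimum over $\mathbf w\in S_{k+q}$ then gives

$$\Delta(\hat{\mathbf w})\le18b\sqrt r+17b\sqrt{D_k} \tag{A5}$$

In each block, therefore, at most $N_{k-q}$ cells are kept, and $N_{k+q}$ of them are good. The total weight of the kept cells that are not good is at most $v$, the average of $1-N_{k+q}/N_{k-q}$ over the $n$ blocks. Since $1-x\le-\log x$, we have $Ev\le V_k$.

By (A4) and (A5), on $G$ the mean of $\Delta$ under $Q_j$ is at most $18b\sqrt r+17bv\sqrt{D_k}$. By (A3) and the Cauchy–Schwarz inequality, $G^c$ contributes at most $13b\sqrt r$ to the expectation. This proves (i).

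For (ii), note that $v$ is an average of $n$ independent variables in $[0,1]$. If $V_k\le1/8$, Hoeffding's inequality gives $P(v>1/4)\le e^{-n/32}\le r/2$.

Suppose that $G$ holds and $v\le1/4$. Wherever the vote differs from $\operatorname{sgn}\eta$, so do leaders of good cells of total weight at least $1/4$. By (2.3) and (A4), the excess error of the vote is at most $12b\sqrt r$. The complementary event has probability at most $r$, and contributes at most $26b\sqrt r$ by (A3). ∎

The next lemma states the two budgets.

**Lemma 2.** We have $\sum_kV_k\le2qd\log(n+1)$. For $0<D\le1$, at most $CqD^{-d}$ integers $k$ have $D_k>D$.

**Proof.** Consider one residue class of $k$ modulo $2q$. The sum of the $V_k$ over it telescopes, and $0\le E\log N_k\le d\log(n+1)$ by (F1).

For each $k$ in the class with $D_k>D$, choose $\mathbf w_k\in S_{k-q}$ at distance more than $D$ from all of $S_{k+q}$. Every later choice lies in $S_{k+q}$. The chosen machines thus have pairwise distances greater than $D$, and (F2) applies. Summing over the $2q$ classes proves both claims. ∎

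We now let the resolution vary. For $K$ a power of 2, *epoch* $K$ consists of the scales $K\le k<2K$. It uses one resolution $r_K$, which decreases with $K$. In the finitely many initial epochs where $r_K>r_d$ or $2^K<r_K^{-3}$, the algorithm outputs a fixed machine.

Suppose that $K+q\le k<2K$, and that Lemma 1 gives $R\le\gamma b_j$ on the scales $k-q\le j\le k$, with $\gamma\ge\sqrt r$. On each earlier scale $j$ after the initial epochs, it gives $R\le26\lambda2^{-j}$, where $\lambda$ is the value for epoch $K$. Scale $j$ contains $3\cdot4^j$ sample sizes, and $2^{-q}\le\sqrt r/25$. Summing two geometric series, we obtain for $t$ in scale $k$

$$R(t),\ R_{\rm cum}(t)\ \le\ C\lambda\gamma\,t^{-1/2}+O(1/t) \tag{A6}$$

Each scale contributes $\log4+O(4^{-k})$ to $\sum1/t$. The density (2.5) of a union of scales is therefore the ordinary upper density of their indices.

**Proof of Theorem 2(a).** Take $r_K=K^{-4}$, so that $\lambda$, $q$ and $\log(n+1)$ are all $O(\log K)$. In epoch $K$, discard the first $q$ scales and those for which

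$$V_k>\frac{\log^3K}K\qquad\text{or}\qquad D_k>\left(\frac{\log^2K}K\right)^{1/d}$$

By Lemma 2, at most $CK/\log K$ scales are discarded, so the discarded set has density zero. On the other scales, Lemma 1(i) gives (A6) with

$$\gamma=31K^{-2}+17K^{-1-1/(2d)}(\log K)^{3+1/d}$$

Since $K$ is of the order of $\log t$, this yields (4.3). ∎

**Proof of Theorem 3(a).** In epoch $K$ take $\lambda=4c\sqrt{K/d}$. At scale $k$, let $f$ be the vote under $Q_k$. Let $g$ be the output, on the same $t_k$ examples, of a universally consistent rule, that is, one with $Eu(g)\to u(\operatorname{sgn}\eta)$ for every teacher. Such rules exist on Euclidean spaces (Stone 1977).

Compare $f$ and $g$ on the next $t_k$ examples. Output $g$ if its error rate there is lower by more than $\tau=t_k^{-1/4}$, and output $f$ otherwise. By Hoeffding's inequality, except with probability $2\exp(-\sqrt{t_k}/2)$,

$$u(\hat h_t)\le\min\{u(f),\,u(g)+2\tau\}$$

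The exceptional events add only $O(1/t)$ to either curve.

If the model is unfaithful, then $\limsup R(t)\le u(\operatorname{sgn}\eta)-u_0<0$. Both curves are eventually negative, and (5.1) holds.

If the model is faithful, discard the first $q$ scales of epoch $K$ and those with $V_k>1/8$. We have $q\sim\lambda/(2\log2)$ and $\log(n+1)\sim2\lambda$. By Lemma 2, for large $K$ the number discarded is at most

$$q+16qd\log(n+1)=\left(\frac{16}{\log2}+o(1)\right)d\lambda^2\le400c^2K$$

Summing over epochs, at most $800c^2k+O(1)$ of the first $k$ scales are discarded.

On the other scales, Lemma 1(ii) and (A6) bound both curves by $C\lambda e^{-\lambda/2}t^{-1/2}+O(1/t)$. In epoch $K$ we have $\log t<3K$, so $\lambda/2>(2/\sqrt3)\,c\sqrt{\log t/d}$. This gives (5.1) for large $t$. ∎

We turn to the lower bounds. From here on, $\kappa$ denotes positive constants that do not depend on the sample size or the scale.

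**Lemma 3.** Consider two teachers with the same input distribution and with conditional means $\eta$ and $\eta_0$. Suppose that $|\eta|,|\eta_0|\le1/2$ wherever they differ, and that $E(\eta-\eta_0)^2\le B/T$. Let $F\in[0,1]$ be a function of $T$ examples and of independent randomness. Then, for every $p>1$,

$$EF\ge\kappa\,(E_0F)^p$$

where $E$ and $E_0$ refer to the two teachers, and $\kappa$ depends only on $B$ and $p$.

**Proof.** Let $p'=p/(p-1)$. The likelihood ratio of one example is $\Lambda=(1+y\eta_0)/(1+y\eta)$, taken to be 1 where $\eta=\eta_0$. It satisfies $E\Lambda=1$, $1/3\le\Lambda\le3$ and $|\Lambda-1|\le2|\eta-\eta_0|$. Taylor's formula gives $E\Lambda^{p'}\le1+M B/T$, with $M$ depending only on $p$. By Hölder's inequality and $F^p\le F$,

$$E_0F\le(EF)^{1/p}e^{MB/p'}\qquad∎$$

**Proof of Theorem 1(b).** Let $\mathbf e_i$ denote the coordinate vectors of $\mathbf R^d$. For $j\ge1$, give the input $(1/j,-\mathbf e_1)$ probability $\pi_j$ proportional to $j^{-1-\varepsilon}$, and conditional mean

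$$\eta_j=\min\{1/2,\ 2^{-j}\pi_j^{-1/2}\}$$

On these inputs the perceptrons are exactly the dichotomies that output $-1$ on $\{j\ge l\}$ and $1$ elsewhere, for $l\in\{1,2,\dots,\infty\}$. The choice $l=\infty$ equals $\operatorname{sgn}\eta$, so the model is faithful.

Let $t$ lie in a large scale $k$, and let $Y_j$ be the sum of the observed outputs at input $j$. Let $A$ be the event that $Y_k+\dots+Y_j<0$ for all $j\ge k$. On $A$, the choice $l=k$ makes strictly fewer training errors than every $l>k$. Every minimizer then has $l\le k$, and excess error at least $\pi_k\eta_k=2^{-k}\sqrt{\pi_k}$.

Consider the comparison teacher obtained by setting $\eta_j=0$ for $j\ge k$. With probability at least $1/3$, input $k$ occurs at least $t\pi_k/2$ times and the later inputs occur $O(kt\pi_k)$ times in all. Condition on such inputs, and put $a=\lceil\sqrt{t\pi_k}\rceil$.

By the central limit theorem, $Y_k\le-a$ with probability at least $\kappa$. The outputs at the later inputs, ordered by $j$, are the steps of an independent simple random walk. By the reflection principle, it stays below $a$ with probability at least $\kappa k^{-1/2}$. Hence $P_0(A)\ge\kappa k^{-1/2}$.

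The mean square difference between the two conditional means is at most $\sum_{j\ge k}4^{-j}\le6/t$. Lemma 3 with $p=1+\varepsilon/2$ gives

$$R(t)\ge\kappa\,2^{-k}k^{-(1+\varepsilon)/2}k^{-p/2}\ge\kappa\,t^{-1/2}(\log t)^{-1-3\varepsilon/4}$$

As $R\ge0$, averaging gives a bound of the same form for $R_{\rm cum}$. This proves (3.2). ∎

**Proof of Theorem 2(b).** At each scale, the teacher will raise the error rate slightly on one small cube of weights that the algorithm is likely to choose.

With probability $1/2$, the input is one of the $2d$ points $(1,\pm\mathbf e_i)$, chosen uniformly, and the output is $1$. A machine answers all of these correctly exactly when $\mathbf w\in U=[-1,1]^d$.

With probability $1/2$, the input is $(-s,\theta)$, where $\theta$ is uniform on the unit sphere of $\mathbf R^d$ and $s$ is independently uniform on $[-\sqrt d,\sqrt d]$. On this second part $h_{\mathbf w}=\operatorname{sgn}(\theta\cdot\mathbf w-s)$, and $\eta$ remains to be defined.

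Fix a smooth $\varphi\ge0$ that equals 1 on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Fourier inversion in polar coordinates gives the classical ridge representation (compare Murata 1996),

$$\varphi(\mathbf w)=E_\theta\,g(\theta,\theta\cdot\mathbf w),\qquad g(\theta,s)=c_d\int_{-\infty}^\infty|\tau|^{d-1}\hat\varphi(\tau\theta)e^{i\tau s}\,d\tau$$

Here $g$ is real and $c_d$ is a normalizing constant. Since $\hat\varphi$ decays rapidly, $\psi=\partial g/\partial s$ is bounded. By Plancherel's theorem, $\int\psi^2ds\le C$ for every $\theta$.

For $\mathbf a\in U$ and $0<\ell\le1$, put

$$\psi_{\mathbf a,\ell}(\theta,s)=\ell^{-1}\psi\big(\theta,(s-\theta\cdot\mathbf a)/\ell\big)$$

If $\mathbf w\in U$, then $|\theta\cdot\mathbf w|\le\sqrt d$. Integrating in $s$ on the two sides of $\theta\cdot\mathbf w$ gives

$$E_{\theta,s}[\psi_{\mathbf a,\ell}\,h_{\mathbf w}]=d^{-1/2}\varphi\big((\mathbf w-\mathbf a)/\ell\big)+\text{const} \tag{A7}$$

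where the constant does not depend on $\mathbf w$.

Fix $p>1$, put $\ell_k=k^{-p/d}$, and define on the second part

$$\eta=-\sum_{k\ge k_0}2^{-k}\sqrt{\ell_k}\;\psi_{\mathbf a_k,\ell_k} \tag{A8}$$

The $k$th term has supremum norm at most $C2^{-k}\ell_k^{-1/2}$ and $L^2$ norm at most $C2^{-k}$. Choose $k_0$ so large that these supremum bounds sum to at most $1/(4d)$, and that $\sum_{k\ge k_0}(4\ell_k)^d<2^d$. This choice does not depend on the centers $\mathbf a_k$.

The second part of the inputs contributes to every $u(\mathbf w)$ an amount within $1/(16d)$ of $1/4$. The first part contributes 0 on $U$ and at least $1/(4d)$ elsewhere. Thus $\Delta\ge1/(8d)$ outside $U$.

By the volume condition, some point of $U$ lies in none of the cubes $\mathbf a_k+[-2\ell_k,2\ell_k]^d$. Therefore (2.2) and (A7) give

$$\Delta(\mathbf w)=\frac1{4\sqrt d}\sum_{k\ge k_0}2^{-k}\sqrt{\ell_k}\;\varphi\big((\mathbf w-\mathbf a_k)/\ell_k\big),\qquad\mathbf w\in U$$

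In particular, $\Delta\ge\kappa2^{-k}\sqrt{\ell_k}$ on the set $W_k=U^c\cup(\mathbf a_k+[-\ell_k,\ell_k]^d)$.

We choose the centers in order. Let $\eta_0$ consist of the terms of (A8) before the $k$th. Let $F$ be the fraction of sample sizes in scale $k$ at which the output of the algorithm lies in $W_k$. The cube $U$ is covered by at most $(2/\ell_k)^d$ cubes of half-width $\ell_k$ with centers in $U$. Hence some center $\mathbf a_k$ gives $E_0F\ge(\ell_k/2)^d$.

Whatever the later centers are, $E(\eta-\eta_0)^2\le C4^{-k}$. Lemma 3 with $T=4^{k+1}$ gives $EF\ge\kappa\ell_k^{dp}$. The mean of $R(t)$ over scale $k$ is therefore at least

$$\kappa\,2^{-k}k^{-p^2-p/(2d)}$$

A proper algorithm has $R\ge0$, so a bound of the same form holds for $R_{\rm cum}(t)$ throughout scale $k+1$. Taking $p$ close enough to 1 proves (4.4). ∎

**Proof of Theorem 3(b) and (c).** For (b), let the input be $(-s,\mathbf e_i)$, with $i$ uniform on $\{1,\dots,d\}$ and $s$ uniform on $[0,1]$. Then $h_{\mathbf w}=\operatorname{sgn}(w_i-s)$. Each coordinate has a current interval, initially $[0,1]$.

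Steps $j=0,1,2,\dots$ visit the coordinates cyclically. At step $j$, let $A_j$ be the set of inputs of the visited coordinate for which $s$ lies in the open middle third of its interval. A sign $\sigma_j$ is then chosen. The interval is replaced by its right third if $\sigma_j=1$, and by its left third otherwise.

The sets $A_j$ are disjoint, and $A_j$ has probability $\pi_j=3^{-\lfloor j/d\rfloor-1}/d$. The intervals shrink to a weight vector whose machine outputs $\sigma_j$ on $A_j$ for every $j$. Put

$$\beta=\frac{\log3}{2d},\qquad T_j=\lceil e^{\beta j^2}\rceil$$

Choose $j_0$ such that $\pi_jT_j\ge4$ for all $j\ge j_0$. Let $\eta=\sigma_j(\pi_jT_j)^{-1/2}$ on $A_j$ for $j\ge j_0$, and $\eta=0$ elsewhere. The model is faithful for every choice of signs.

The signs before $j_0$ are arbitrary. For $j\ge j_0$, let $\eta_0$ agree with $\eta$ on the sets preceding $A_j$ and vanish elsewhere. Put

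$$F=\frac1{T_j}\sum_{t=1}^{T_j}P\{\hat h_t(\mathbf x)\ne\sigma_j\mid\mathbf x\in A_j\}$$

where the probability is over a new input $\mathbf x$ only. The values of $F$ for the two signs add up to 1, so we can choose $\sigma_j$ with $E_0F\ge1/2$.

Whatever the later signs are, $E(\eta-\eta_0)^2=\sum_{l\ge j}1/T_l\le C/T_j$. Lemma 3 gives $EF\ge\kappa$, and (2.3) then yields

$$\sum_{t=1}^{T_j}R(t)\ge\kappa\sqrt{\pi_jT_j}$$

Since $R\ge0$, for $T_j\le t<T_{j+1}$ we obtain

$$\sqrt t\,R_{\rm cum}(t)\ge\kappa\sqrt{\frac{\pi_jT_j}{T_{j+1}}}\ge\kappa e^{-2\beta j}\ge\kappa\exp\left(-\sqrt{\frac{2\log3\,\log t}{d}}\right)$$

The last step uses $\beta j^2\le\log t$. As $\sqrt{2\log3}<3/2$, this proves (5.2).

For (c), give each node of depth $j$ in the tree probability $3^{-j-1}$, and use the input at that node. These probabilities sum to 1. Let $A_j$ consist of the single input at the node reached by $\sigma_0,\dots,\sigma_{j-1}$. Its probability $\pi_j$ is at least $3^{-j-1}$.

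Inputs along a path are distinct, because both outputs must be realizable at each node. The sets $A_j$ are therefore disjoint. Define $T_j$, $\eta$ and the signs as above with $d=1$, choosing $j_0$ from the bound $\pi_j\ge3^{-j-1}$. Some machine agrees with each finite part of the path, so $u_0=u(\operatorname{sgn}\eta)$ and the model is faithful. The preceding estimates use only a lower bound on $\pi_j$, and apply unchanged. ∎
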